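# Minimal dimension of exact state space models for quantum network systems with generic couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state space model of a qubit network can be built on the accessible set of the measured operator, but this set is often exponentially large. We study when a much smaller exact model exists. The Hamiltonian has $n$ Pauli terms with independent generic couplings, and the measured Pauli operator commutes with some terms and anticommutes with others. Suppose that the anticommutation graph of the terms is connected, has diameter at least 11, and contains a claw after its modules are collapsed. We prove that every linear model of the measured autocorrelation has dimension at least $2^{\gamma-2}$, where $\gamma$ is the connected domination number of the graph. Every bounded, locally Lipschitz nonlinear model has dimension at least $2^{\gamma/2-1}$. For bounded degree, both bounds are exponential in $n$. For periodic networks with open boundaries and a connected graph, we obtain a dichotomy. If there is no claw and the terms of every even hole multiply to a scalar, then $2n$ states and a polynomial output suffice. Otherwise, exponentially many states are needed. We also identify networks whose accessible sets are asymptotically minimal.

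## I. INTRODUCTION

State space models allow system theory to be applied to the identification and control of quantum networks. The usual construction collects the operators that are dynamically coupled to the measurement into an accessible set [1]. Yu, Wang, Dong, Petersen and Xiang [2] simplified the generation of this set and found accessible sets of polynomial size for an exchange chain. They also noted that the size grows rapidly for most networks. Identification methods depend on a minimal realization of the model [3], [4], and model reduction has been studied for Pauli Hamiltonians [5]. It is therefore important to know whether this growth is caused by the construction or by the network.

The Lie algebras generated by Pauli strings have been classified [6], [7]. For connected sets of terms, so have their orbits, which are the accessible sets [8]. These results bound the minimal dimension only from above, and the bound can be very loose. In Fendley's chain [9], an edge operator has an exponentially large accessible set but evolves in a space of linear dimension. This hidden free-fermion structure extends to anticommutation graphs with no claw and no even hole [10]. It holds sector by sector for claw-free graphs with a simplicial clique [11], and further examples arise by collapsing twins [12]. These are sufficient conditions, and their necessity is listed as unknown in [13]. In the opposite direction, generic simplicity of the spectrum is known for certain spin chains [14], and nearly maximal operator Krylov spaces have been observed numerically in chaotic models [15].

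This paper gives lower bounds that can be read from the anticommutation graph, for independent generic couplings. In a large connected network of bounded degree, one claw that survives the collapse of modules forces an exponential dimension. This holds however far the measurement is from the claw, and it includes bounded, locally Lipschitz nonlinear models. For connected periodic networks with open boundaries, we show that the condition of [10], relaxed to allow even holes with scalar product, is necessary and sufficient for a model of subexponential dimension.

Like [2], we generate the network in steps. The quantity that we follow is the monodromy group of the energy levels. Obtaining a transposition from a simple coincidence of two roots is a classical technique [16], which has also been applied to eigenvalues [17]. We show that a claw starts an induction of this kind and that the induction spreads through the network.

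Section II states the problem and Section III gives the results. Examples follow in Section IV and conclusions in Section V. One proof is deferred to the Appendix.

## II. PROBLEM FORMULATION

### A. State space equations and accessible sets

Consider $N$ qubits with Hamiltonian
$$H=\sum_{v\in V}h_vg_v,\qquad |V|=n. \tag{1}$$
The *terms* $g_v$ are distinct non-identity Pauli strings, and the couplings $h_v$ are real. The measurement $M$ is a non-identity Pauli string. Its accessible set $G$ is the smallest set of Pauli strings that contains $M$ and is closed, up to scalars, under nonzero commutators with the terms [2].

Write
$$M(t)=e^{\mathrm iHt}Me^{-\mathrm iHt}=\sum_\omega e^{\mathrm i\omega t}M_\omega,\qquad M_\omega\neq0. \tag{2}$$
We call the distinct numbers $\omega$ the *frequencies*. For an initial state $\rho$, the output is $\mathbf y(t)=\operatorname{Tr}(M(t)\rho)$.

**Definition 1.** The *order* $d$ is the number of frequencies. The *rank* $r$ is the dimension of their span over $\mathbb Q$.

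A *linear model* is a system $\dot{\mathbf x}=A\mathbf x$, $\mathbf y=C\mathbf x$ with a trajectory that reproduces the output for all $t\ge0$. A *nonlinear model* is a system $\dot{\mathbf x}=\Phi(\mathbf x)$, $\mathbf y=\Psi(\mathbf x)$, with locally Lipschitz $\Phi$ and $\Psi$, that does so along a bounded trajectory. Boundedness excludes the trivial model whose state is the time.

**Lemma 1.** For every $\rho$, there is a linear model of dimension $d\le|G|$. There is also a nonlinear model of dimension $2r$, with linear dynamics and polynomial output. For $\rho=(I+M)/2^N$, every linear model has dimension at least $d$, and every nonlinear model has dimension at least $r$.

*Proof.* The time derivatives of $M(t)$ at zero span an invariant space of dimension $d$ inside the span of $G$. This gives the first model. The frequencies generate a free abelian group with a basis $\omega'_1,\dots,\omega'_r$. The output is a polynomial in the functions $\cos\omega'_jt$ and $\sin\omega'_jt$, which gives the second model.

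For $\rho=(I+M)/2^N$, the output is the autocorrelation
$$\mathbf y(t)=2^{-N}\sum_\omega\operatorname{Tr}(M_\omega^\dagger M_\omega)\,e^{\mathrm i\omega t}.$$
All $d$ coefficients are positive, so $A$ must have at least $d$ distinct eigenvalues.

Choose $\delta>0$ such that the numbers $e^{\mathrm i\omega\delta}$ are distinct. The vector $(\mathbf y(t+j\delta))_{0\le j<d}$ is then an invertible linear image of $(e^{\mathrm i\omega t})_\omega$. By Kronecker's theorem, its values for $t\ge0$ are dense in a torus of dimension $r$. In a nonlinear model, Gronwall's inequality makes this vector a Lipschitz function of $\mathbf x(t)$. The torus is therefore a Lipschitz image of the compact closure of the trajectory. Lipschitz maps do not increase Hausdorff dimension, so the model has dimension at least $r$. ∎

When $M$ acts on one qubit, this initial state is a polarized probe in a maximally mixed network, as in [3].

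### B. Problem formulation

**Definition 2.** The couplings are *generic* if they are algebraically independent over $\mathbb Q$. A Pauli string is *mixed* on $S\subseteq V$ if it commutes with some term of $S$ and anticommutes with another. The measurement is *admissible* if it is mixed on $V$.

Almost all couplings are generic. A nonzero algebraic function of $h$, defined over the algebraic numbers, cannot vanish at a generic point.

**Problem 1.** Given the terms and an admissible measurement, decide whether $d$ and $r$ are exponentially large for generic couplings.

The following lemma allows us to switch terms off when proving lower bounds.

**Lemma 2.** Let $d$ and $r$ be the values for generic couplings, and let $h^\circ$ be any real couplings. The frequencies that occur at $h^\circ$ in $M(t)$, or in any derivative $\partial M(t)/\partial h_v$, number at most $d$. Their rational span has dimension at most $r$.

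*Proof.* Treat $h$ as a vector of indeterminates. Let $\Lambda(s,h)$ be the monic polynomial in $s$ of least degree over $\mathbb Q(\mathrm i)(h)$ such that $\Lambda(\operatorname{ad}_H,h)M=0$. It divides the characteristic polynomial of $\operatorname{ad}_H$. By Gauss's lemma, its coefficients are polynomials in $h$. For generic real $h$, its roots are exactly the $d$ frequencies.

For all $h$ we have $\Lambda(-\mathrm i\partial_t,h)M(t)=0$. Differentiation shows that $\Lambda(-\mathrm i\partial_t,h)^2$ annihilates $\partial M(t)/\partial h_v$. Thus all the frequencies in the statement are roots of $\Lambda(s,h^\circ)$.

The generic frequencies are integral over $\mathbb Q(\mathrm i)[h]$. Hence the substitution $h\mapsto h^\circ$ extends to a homomorphism from the ring they generate into $\mathbb C$. This map is $\mathbb Q$-linear and sends them onto the roots of $\Lambda(s,h^\circ)$. ∎

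## III. MAIN RESULTS

### A. Graphs generated by the Hamiltonian terms

The *frustration graph* $F$ has vertex set $V$, and two vertices are adjacent when their terms anticommute. A *claw* is an induced subgraph formed by a centre and three pairwise nonadjacent neighbours, called leaves. A *hole* is an induced cycle of length at least four.

For an even hole $C$, let $g_C$ be the product of the terms in one colour class followed by those in the other. This operator is a Hermitian involution. We call $C$ *active* if $g_C\ne\pm I$. An *obstacle* is a claw or an active even hole.

A *module* is a vertex set such that each outside vertex is adjacent to all of it or to none of it. A graph is *prime* if its only nonempty modules are the single vertices and the whole vertex set.

We use Gallai's theorem [18]: if a graph with at least two vertices and its complement are both connected, then its maximal proper modules partition the vertices, and the quotient graph is prime. This applies when $F$ is connected with diameter at least three. We call the quotient the *reduced graph* $F^*$.

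Choosing one vertex from each maximal module gives an induced copy of $F^*$ in $F$. Distances between vertices of different modules agree in $F$ and $F^*$. Vertices of the same module are at distance at most two.

Finally, let $\gamma$ be the least size of a connected vertex set that dominates $F$, meaning that every other vertex has a neighbour in it. If $F$ has maximum degree $\Delta$, counting the edges that leave this set gives
$$\gamma\ge (n-2)/(\Delta-1). \tag{3}$$

**Theorem 1.** Suppose that $F$ is connected with diameter at least 11, and that $F^*$ contains a claw. Then, for generic couplings and every admissible measurement,
$$d\ge2^{\gamma-2},\qquad r\ge2^{\gamma/2-1}.$$

A *periodic network* has a fixed finite number of qubits at each site of $\mathbb Z^\nu$. Its terms are all the translates of finitely many finitely supported Pauli strings. Let $F_\infty$ be its frustration graph. The terms supported in $\{1,\dots,R\}^\nu$ form a finite network with graph $F_R$ and $n$ terms. Each term has its own coupling.

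**Theorem 2.** For a periodic network, the following assertions hold.

1. If $F_\infty$ has no obstacle, then $r\le n$ for every $R$, every measurement and all couplings.
2. If $F_\infty$ has an obstacle, there are $c>0$ and $R_0$ with the following property. Whenever $R\ge R_0$ and $F_R$ is connected, $d\ge r\ge2^{cn}$ for generic couplings and every admissible measurement.

### B. Networks without claws

The upper bound uses the transfer operator identities of [9]–[11]. We include their short proofs because we need them for modules as well as for single terms.

**Proposition 1.** Suppose that $V$ is partitioned into modules with a claw-free quotient. Let $\kappa$ be the number of terms that lie in a part with at least two vertices, or on an active even hole. Then $r\le2^\kappa n$ for every measurement and all couplings.

*Proof.* For a vertex $v$ of the quotient, let $K_v$ be the corresponding part of $H$. These operators anticommute for adjacent vertices and commute otherwise. For an independent set $I$, let $K_I=\prod_{v\in I}K_v$. Define
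$$T(\zeta)=\sum_I(-\zeta)^{|I|}K_I .$$

For independent sets $I$ and $J$, the graph on $I\triangle J$ is bipartite and claw-free. Its components are therefore paths and even holes. Exchanging $I$ and $J$ on a component with $e$ edges multiplies $K_IK_J$ by $(-1)^e$.

If the total number of edges is even, $K_I$ and $K_J$ commute. Otherwise they anticommute, and some component is a path with an even number of vertices. Exchange $I$ and $J$ on the first such path in a fixed ordering. This preserves $|I|$ and $|J|$ and negates $[K_I,K_J]$. Hence the coefficients of $T$ commute.

In $T(\zeta)T(-\zeta)$, an exchange on a path with $k$ vertices multiplies the summand by $(-1)^{k-1}(-1)^k=-1$. All summands with a path component therefore cancel, and
$$Z(\zeta):=T(\zeta)T(-\zeta)=\sum_{U,\mathcal C}\ \prod_{v\in U}(-\zeta^2K_v^2)\prod_{C\in\mathcal C}2(-\zeta^2)^{|C|/2}K_C. \tag{4}$$
The sum runs over families of vertices $U$ and even holes $\mathcal C$ that are all mutually disjoint and nonadjacent. The product $K_C$ is ordered by colour classes.

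On a joint eigenvector of the coefficients of $T$, write $T(\zeta)=\prod_j(1-\zeta\varepsilon_j)$, with at most $n$ factors. On this vector,
$$H=\sum_j\varepsilon_j,\qquad Z(\zeta)=\prod_j(1-\zeta^2\varepsilon_j^2). \tag{5}$$
Thus the value of $Z$ determines the $\varepsilon_j$ up to order and signs.

By (4), the coefficients of $Z$ lie in the algebra generated by the $\kappa$ specified terms, whose dimension is at most $2^\kappa$. They therefore have at most $2^\kappa$ joint eigenspaces. The eigenvalues of $H$ then lie in the rational span of at most $2^\kappa n$ numbers. ∎

### C. Full sets of terms

Let $S\subseteq V$ have $2m$ vertices, and suppose that its adjacency matrix is invertible over $\mathbb F_2$. After a Clifford change of basis, its terms act on the first $m$ qubits and generate all Pauli strings there. We regard $H_S=\sum_{v\in S}h_vg_v$ as an operator on these qubits.

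Some Pauli string anticommutes with every term of $S$. Hence the eigenvalues of $H_S$ can be written as
$$\lambda_\alpha,\qquad \alpha\in\{\pm1,\dots,\pm L\},\qquad \lambda_{-\alpha}=-\lambda_\alpha,\qquad L=2^{m-1}.$$

Suppose that they are generically distinct. Continuing them along loops of complex couplings that avoid all coincidences gives a group of signed permutations, the *monodromy group*. Loops on which some couplings stay zero are allowed. Let $W(D_L)$ be the group of signed permutations with an even number of sign changes.

**Definition 3.** A set $S$ of $2m\ge6$ terms is *full* if:

1. its adjacency matrix is invertible over $\mathbb F_2$;
2. the complement of its induced graph is connected;
3. the eigenvalues of $H_S$ are generically distinct, and their monodromy group contains $W(D_L)$.

Let $\Pi_\alpha$ be the spectral projector for $\lambda_\alpha$, extended by the identity on the other qubits.

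**Lemma 3.** Let $S$ be full, with generic couplings. Then $\lambda_1,\dots,\lambda_L$ are linearly independent over $\mathbb Q$. If a Pauli string $P$ is mixed on $S$, then $\Pi_\alpha P\Pi_\beta\ne0$ whenever $\beta\ne\pm\alpha$.

*Proof.* The identical linear relations among $\lambda_1,\dots,\lambda_L$ form a proper subspace of $\mathbb C^L$ that is invariant under monodromy. Since $W(D_L)$ acts irreducibly, this subspace is zero.

By condition 2, there are nonadjacent $v,w\in S$ such that $P$ commutes with $g_v$ and anticommutes with $g_w$. The coefficient of $h_vh_w$ in $H_S^2$ is $2g_vg_w$, so $[P,H_S^2]\neq0$. Hence $\Pi_\alpha P\Pi_\beta\ne0$ for some $\beta\ne\pm\alpha$. The projectors continue analytically with their eigenvalues, and $W(D_L)$ is transitive on these ordered pairs. ∎

**Definition 4.** A *core* is a set of six vertices $p,x,c,y,z,q$ with the following properties.

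- The edges among the first five are exactly $px$, $xc$, $cy$ and $cz$.
- The vertex $q$ is adjacent to $y$ and not to $z$.
- The set of neighbours of $q$ in $\{p,x,c\}$ is not equal to $\{c\}$.

**Lemma 4.** Every core is full.

*Proof.* Deleting a vertex of degree one together with its neighbour preserves the adjacency determinant modulo two. Deleting $z,c$ and then $y,q$ leaves the edge $px$, which proves condition 1. In the complement, $z$ is adjacent to every vertex except $c$, and $c$ is adjacent to $p$. This proves condition 2.

Choose a base point with $h_p=h_c=h_q=0$ and generic $h_x,h_y,h_z$. The eight eigenvalues are $\xi_xh_x+\xi_yh_y+\xi_zh_z$, where $\xi_v=\pm1$ is the value of $g_v$. They are distinct. Label the four pairs $\pm\lambda$ by
$$(\sigma,\tau)=(\xi_y\xi_z,\ \xi_x\xi_z).$$

*Step 1: sign changes.* Switch on $h_c$. The eigenvalues become
$$\pm\sqrt{(\tau h_x+\sigma h_y+h_z)^2+h_c^2}.$$
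As functions of $h_c$, the four radicands have distinct simple zeros. Loops around these zeros give every sign change.

*Step 2: transpositions that preserve $\sigma$.* Switch on $h_c$ and $h_p$. The operator $g_yg_z$ is conserved. Where it equals $\sigma$, the Hamiltonian is that of the path $p,x,c,y$, with last coupling $k_\sigma=h_y+\sigma h_z$. Its square is a scalar plus
$$2\,(h_ph_c\,g_pg_c+h_xk_\sigma\, g_xg_y+h_pk_\sigma\, g_pg_y).$$
The three operators here anticommute pairwise. The two squared eigenvalues in this sector therefore differ by the sign of
$$\sqrt{h_p^2h_c^2+k_\sigma^2(h_p^2+h_x^2)}.$$
The radicands for $\sigma=\pm1$ have distinct simple zeros in $h_c$. Thus, for either value of $\sigma$, some loop exchanges the two pairs with that value and fixes the other two pairs.

*Step 3: a transposition that changes $\sigma$.* Suppose first that $q$ is adjacent to neither $x$ nor $c$. Keep $h_p=0$ and apply Step 2 with $(p,x)$ and $(q,y)$ interchanged. This gives a transposition of two pairs with equal $\tau$ and different $\sigma$.

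Otherwise, Definition 4 shows that $x,q,y$ or $x,p,q,y$ is an induced path. Keep only this path and $z$, which has no neighbour on it. The eigenvalues are $\pm\mu_1\pm h_z$ and $\pm\mu_2\pm h_z$, where $\pm\mu_1,\pm\mu_2$ are the eigenvalues of the path.

For a three-vertex path with couplings $k_1,k_2,k_3$, we have
$$\mu_{1,2}=\sqrt{(k_1\pm k_3)^2+k_2^2},$$
so some loop negates exactly one of them. The same holds for a four-vertex path, which contains this family when an end coupling is zero. On the affected eigenvalues, the loop reverses $\xi_x,\xi_y$ and preserves $\xi_z$. It therefore exchanges two pairs with different $\sigma$ and fixes the other two.

The three transpositions from Steps 2 and 3 generate all permutations of the four pairs. Together with Step 1, they generate all signed permutations. ∎

**Lemma 5.** Let $S$ be full and let $u,w\notin S$ be adjacent. Suppose that $g_u$ is mixed on $S$ and that $w$ has no neighbour in $S$. Then $S\cup\{u,w\}$ is full.

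*Proof.* The determinant rule used in Lemma 4 gives condition 1. Both new vertices have a non-neighbour in $S$, which gives condition 2.

Put $a=h_w$ and $b=h_u$. After a Clifford change of basis on the remaining qubits, the new Hamiltonian is
$$H_S\otimes I+a\,I\otimes Z+b\,B\otimes X,$$
where $B$ is a Pauli string that is mixed on $S$. Fix generic real couplings on $S$. On the line $b=0$, the eigenvalues are $\pm\mu_\alpha$, where $\mu_\alpha=\lambda_\alpha+a$. They are single-valued in $a$, and they are distinct except at finitely many points.

Choose $\beta\ne\pm\alpha$ and put $a_0=-(\lambda_\alpha+\lambda_\beta)/2$. By the linear independence in Lemma 3, the only coincidences at $(a_0,0)$ are
$$\mu_\alpha=-\mu_\beta,\qquad \mu_\beta=-\mu_\alpha .$$
They occur at opposite nonzero energies. The eigenvectors at the first coincidence are $|\alpha\rangle|0\rangle$ and $|{-\beta}\rangle|1\rangle$. The matrix element of $B\otimes X$ between them is $\theta=\langle\alpha|B|{-\beta}\rangle$, which is nonzero by Lemma 3.

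By analytic perturbation theory [19], the two nearby eigenvalues are those of a holomorphic matrix
$$E_0I+\begin{pmatrix}a-a_0&b\theta\\ b\bar\theta&-(a-a_0)\end{pmatrix}+O\big(|a-a_0|^2+|b|^2\big).$$
With $a=a_0+bs$ and $s$ bounded, their squared difference is
$$4b^2\big(s^2+|\theta|^2+O(b)\big).$$
For small $b\ne0$, it has a simple zero near $s=\mathrm i|\theta|$. A loop around this zero exchanges $\mu_\alpha$ with $-\mu_\beta$, and by symmetry also $\mu_\beta$ with $-\mu_\alpha$. All other eigenvalues are holomorphic near $(a_0,0)$ and are fixed.

Let $e_\alpha$ be the standard basis of $\mathbb R^{2L}$, with one vector for each $\mu_\alpha$. We have obtained the reflection in $e_\alpha+e_\beta$ for every $\beta\ne\pm\alpha$. Given $\alpha\ne\alpha'$, choose $\beta\notin\{\pm\alpha,\pm\alpha'\}$. The reflection in $e_\alpha+e_\beta$ sends $e_\beta+e_{\alpha'}$ to $e_{\alpha'}-e_\alpha$. By conjugation, the group contains every transposition of the $\mu_\alpha$. These transpositions and one reflection in $e_\alpha+e_\beta$ generate $W(D_{2L})$. ∎

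The next proposition shows that the measurement sees the resulting frequencies, even when it commutes with every term of the full set.

**Proposition 2.** Let $S$ be a full set of $2m$ terms, and let $L=2^{m-1}$. Suppose that every term outside $S$ is mixed on $S$. For generic couplings and every admissible measurement,
$$d\ge2L(L-1),\qquad r\ge L. \tag{6}$$
If $S=V$, then also $r=L$ and
$$|G|-3L\le d\le|G|\le L(2L+1). \tag{7}$$

*Proof.* Let $h^\circ$ be generic on $S$ and zero elsewhere. By Lemma 3, the numbers $\pm\lambda_j\pm\lambda_k$ with $1\le j<k\le L$ are distinct and have rational rank $L$. There are $2L(L-1)$ of them. To prove (6), it suffices to show that they all occur in the sense of Lemma 2.

If $M$ is mixed on $S$, Lemma 3 shows that they occur in $M(t)$.

Otherwise, $MH_SM=\eta H_S$ for a sign $\eta$. By admissibility, some $v\notin S$ satisfies $Mg_vM=-\eta g_v$. When only $h_v$ is added to $h^\circ$,
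$$M(t)M=e^{\mathrm i(H_S+h_vg_v)t}\,e^{-\mathrm i\eta(H_S-h_vg_v)t}.$$
For $\beta\ne\pm\alpha$, the $(\alpha,\beta)$ block of its derivative at $h_v=0$ is
$$\frac{\Pi_\alpha g_v\Pi_\beta}{\lambda_\alpha-\lambda_\beta}\Big(2e^{\mathrm i(\lambda_\alpha-\eta\lambda_\beta)t}-e^{\mathrm i(1-\eta)\lambda_\alpha t}-e^{\mathrm i(1-\eta)\lambda_\beta t}\Big).$$
The prefactor is nonzero by Lemma 3, and the first frequency differs from the other two. Thus every $\lambda_\alpha-\eta\lambda_\beta$ occurs, and (6) follows.

Now let $S=V$. All frequencies lie in the span of $\lambda_1,\dots,\lambda_L$, so $r=L$. To bound $|G|$, we use the standard quadratic invariant [7], [8]. Identify the Pauli strings on the first $m$ qubits with $\mathbb F_2^{2m}$. Take the quadratic form that equals one on every term and whose polar form is the commutation form.

Multiplication by an anticommuting term preserves the value of this form and leaves the other qubits unchanged. The form is nondegenerate, so its level sets have sizes $2^{2m-1}\pm2^{m-1}$. Hence $|G|\le L(2L+1)$, and (7) follows from (6). ∎

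For networks whose terms form a full set, (6) and (7) give $d/|G|\to1$ as $n\to\infty$. The model of [2] is then asymptotically minimal among linear models.

### D. Generating a full set from a claw

**Lemma 6.** Under the graph assumptions of Theorem 1, there is a full set $S$ that is connected and dominates $F$. Moreover, every term outside $S$ is mixed on $S$.

*Proof.* We first work in an induced copy of $F^*$, which also has diameter at least 11. Fix a claw. Some vertex $v_0$ is at distance $\ell\ge5$ from it, since otherwise the diameter would be at most $4+2+4$.

Take a shortest path $v_0,\dots,v_\ell$ to the claw, ending at the centre if the centre is at distance $\ell$. There are three cases.

- If $v_{\ell-1}$ is adjacent to two leaves, call them $y,z$ and put $k=\ell-1$.
- If it is not, and $v_\ell$ is the centre, put $k=\ell$. Let $y,z$ be two leaves that are not adjacent to $v_{\ell-1}$.
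- Otherwise, $v_\ell$ is the only leaf adjacent to $v_{\ell-1}$, and the centre is at distance $\ell+1$. Put $k=\ell+1$, let $v_k$ be the centre, and let $y,z$ be the other two leaves.

In each case, $v_0,\dots,v_k$ is a shortest path and $k\ge4$. Let $U$ be the set of vertices off this path whose only neighbour on it is $v_k$. Then $U$ contains the nonadjacent vertices $y$ and $z$.

Let $U_0$ be the component containing $y,z$ in the complement of the graph on $U$. Since $F^*$ is prime, some $q\notin U_0$ has both a neighbour and a non-neighbour in $U_0$. Because $U_0$ is connected in the complement, we can choose the nonadjacent pair $y,z\in U_0$ again so that $q$ is adjacent to $y$ and not to $z$.

The vertex $q$ is off the path, because no path vertex distinguishes two vertices of $U$. Also $q\notin U$, because its nonadjacency to $z$ would place it in $U_0$. Since $q$ is within distance two of $v_k$, it is not adjacent to any $v_i$ with $i\le k-4$.

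If $q$ is adjacent to $v_k$, it is not adjacent to $v_{k-3}$ either. In that case, $q\notin U$ forces it to be adjacent to $v_{k-2}$ or $v_{k-1}$. It follows in all cases that
$$(p,x,c,y,z,q)=(v_{k-2},v_{k-1},v_k,y,z,q)$$
is a core. It is full by Lemma 4.

The vertex $v_{k-3}$ is adjacent to $p$ and not to $z$, while $v_{k-4}$ has no neighbour in the core. Lemma 5 allows us to add this pair. The resulting connected full set $S$ contains $v_{k-4}$ and $v_k$, which are at distance four in $F$. Hence no vertex of $F$ is adjacent to all of $S$, or to all of any larger set.

We now work in $F$. If $S$ does not dominate $F$, choose $w$ at distance two from $S$, and a neighbour $u$ of $w$ at distance one. Then $g_u$ is mixed on $S$, so Lemma 5 allows us to add $u$ and $w$. Repeat until $S$ dominates $F$. Every remaining vertex then has both a neighbour and a non-neighbour in $S$. ∎

*Proof of Theorem 1.* The set in Lemma 6 has $2m\ge\gamma$ terms. Proposition 2 gives $r\ge L\ge2^{\gamma/2-1}$ and $d\ge2L(L-1)\ge L^2\ge2^{\gamma-2}$. ∎

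### E. Special consideration for periodic networks

When $F^*$ is claw-free, Proposition 1 shows that a few short active holes or small modules cost only a constant factor. Many separated obstacles cost an exponential factor.

**Proposition 3.** Suppose that $F$ is connected with diameter at least three, and that $F^*$ is claw-free. Let $v_*$ be a term that anticommutes with $M$. Suppose that $F$ has $k\ge2$ obstacles that act on pairwise disjoint sets of qubits and are at distance at least three from each other and from $v_*$. Then $r\ge2^{k-2}$ for generic couplings.

The proof is given in the Appendix.

*Proof of Theorem 2.* Assertion 1 is Proposition 1 with the partition into single vertices and $\kappa=0$.

For Assertion 2, the degree of $F_\infty$ is bounded and $n=\Theta(R^\nu)$. For large $R$, a connected $F_R$ therefore has diameter at least 11. If $F_R^*$ contains a claw, the assertion follows from Theorem 1 and (3).

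Suppose that $F_R^*$ is claw-free. A fixed obstacle of $F_\infty$ has $\Theta(R^\nu)$ translates in the box. Each translate shares a qubit with, or is within distance two of, only a bounded number of others. Only a bounded number are within distance two of $v_*$. A greedy choice therefore gives $\Omega(n)$ translates to which Proposition 3 applies. The constants do not depend on $M$. ∎

## IV. ILLUSTRATIVE EXAMPLES

In all the examples, each Pauli term has its own generic coupling and $M$ is admissible.

**a) An exchange chain with one additional term.** The terms $X_kX_{k+1}$ and $Y_kY_{k+1}$ form two disjoint paths in $F$. In [2], the accessible set has $N$ elements for $M=X_1$ and $(N^3-N^2)/2$ elements for $M=Y_1Z_2$.

Let $N\ge13$, and add the single term $Z_jZ_{j+1}$, where $3\le j\le N-3$. It is adjacent to the four terms on bonds $j-1$ and $j+1$, which commute with each other. The graph is now connected, contains a claw, and has diameter at least $N-2$.

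In a connected triangle-free graph, all vertices of a proper module have the same neighbourhood. No two vertices have this property here, so $F^*=F$. There are $2N-7$ cut vertices, and every connected dominating set contains them. Theorem 1 gives
$$d\ge4^N/512,\qquad r\ge2^{N-5}.$$
This applies to all six measurements considered in [2]. One additional term raises the order to a fixed fraction of the dimension of the whole operator space.

**b) Frustration graphs that are trees.** Let $F$ be a tree that has a perfect matching and is not a path. Choose a vertex $c$ of degree at least three and its partner $z$. Choose two further neighbours $x,y$ of $c$ and their partners $p,q$. These six vertices form a core. The other matched pairs can be added outwards by Lemma 5. Hence $V$ is full, and
$$r=2^{n/2-1},\qquad d=2^{n-1}+O(2^{n/2}).$$
For even $n\ge6$, the tree with three arms of lengths $1$, $2$ and $n-4$ is of this kind and has $\gamma=n-3$. Every graph is a frustration graph: take $g_v$ to be $X_v$ times the product of $Z_w$ over the earlier neighbours $w$ of $v$. Both bounds in Theorem 1 are therefore sharp up to constant factors.

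**c) Ising networks.** Take the fields $X_i$ and the bonds $Z_iZ_j$ on any connected interaction graph with a vertex of degree at least three. Choose a spanning tree with such a vertex. Let $S$ consist of its bonds and all the fields except that of one leaf.

The frustration graph of $S$ is a tree as in example b), with $2(N-1)$ vertices. Every other term has one or two neighbours in $S$. Proposition 2 gives
$$d\ge4^N/8-2^{N-1},\qquad r\ge2^{N-2}.$$
No condition on the diameter is needed here.

**d) Two solvable lattices.** Fendley's chain has the terms $Z_jZ_{j+1}X_{j+2}$. Its graph has no claw and no hole, so every Pauli measurement has a nonlinear model of dimension at most $2n$.

The Kitaev honeycomb model is also claw-free, but its hexagons are active holes. Theorem 2 shows that its autocorrelations require exponentially many states, although each flux sector is a free-fermion system. The initial state of Lemma 1 populates exponentially many of these sectors.

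## V. CONCLUSION

We have studied when the state space model of a qubit network with generic couplings can be reduced exactly. In a large connected network of bounded degree, one claw in the reduced frustration graph forces an exponential dimension for every admissible measurement. For connected periodic networks with open boundaries, the least dimension of a nonlinear model is either at most linear or exponential. Claws and active even holes decide which case occurs.

The lower bounds concern exact models with independent couplings. They do not cover approximation over a finite time, or constrained couplings such as equal coefficients for $XX$ and $YY$. Tuned couplings can produce free fermions even in the presence of claws [13]. For nonperiodic networks with a claw-free reduced graph, a gap remains between Propositions 1 and 3.

## APPENDIX: PROOF OF PROPOSITION 3

We select a subnetwork with $2^{k-1}$ free-fermion sectors and show that their single-particle energies are linearly independent. Lemma 2 then transfers the bound to the whole network.

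*Step 1: selection of the subnetwork.* The maximal modules of $F$ divide each obstacle into modules of that obstacle. If all these pieces are single vertices, the obstacle embeds in $F^*$ and is therefore an active hole $C$. We call $C$ a *site* and assign it the operator $g_C$.

Otherwise, some piece has at least two vertices. An obstacle is connected, triangle-free and has at least four vertices, so this piece contains two nonadjacent vertices $y,z$. We then call $\{y\}$ a site, call $z$ its partner, and assign it the operator $g_yg_z$.

By the distance assumption, some induced copy of $F^*$ contains all the sites and $v_*$. Inside it, take a minimal connected induced subgraph containing them. Call its other vertices *connectors*.

By minimality, each connector is a cut vertex. Since there is no claw, its removal leaves exactly two components, and its neighbours in each component form a clique. Thus no connector lies on a hole, and every hole is a site. A connector has at most two neighbours on a hole. It cannot have exactly one, since that would create a claw. Hence every connector commutes with every $g_C$.

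Choose a connector $u$ for which the component not containing $v_*$ is as small as possible. This component contains no connector, since such a connector would cut off a smaller component. It is therefore a single site. Delete this site except for one neighbour $w$ of $u$.

Call the resulting graph $E'$, and put $E=E'\setminus\{u,w\}$. The graph $E$ is connected and contains $v_*$ and the other $k-1$ sites. Keep the terms of $E'$ and the partners of these sites, and set all other couplings to zero.

The $k-1$ assigned operators commute with all the retained terms. They are nonscalar and act on disjoint sets of qubits, so all sign patterns $f\in\{\pm1\}^{k-1}$ occur. In sector $f$, a one-vertex site and its partner combine into one term with coupling $h_y+f_ih_z$. Each hole has $g_C=f_i$. Thus (4) and (5) apply to $E'$, with a scalar $Z$.

*Step 2: irreducibility.* Let $Z_f$, $Z'_f$ and $Y_f$ be the polynomials (4) at $\zeta=1$ for $E$, for $E'$, and for $E$ with the neighbours of $u$ removed, respectively. Put $a=h_w$ and $b=h_u$. Since $u$ and $w$ lie on no hole,
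$$Z'_f=(1-a^2)Z_f-b^2Y_f. \tag{8}$$

Regard $Z_f$ as a polynomial in the combined couplings $\tilde h_v$. It has degree at most two in each of them. If only two adjacent vertices $v,v'$ have nonzero couplings, it becomes $1-\tilde h_v^2-\tilde h_{v'}^2$, which is irreducible over $\mathbb C$. Hence one irreducible factor of $Z_f$ has degree two in both variables, and the other factors contain neither. Since $E$ is connected, $Z_f$ is irreducible. The same argument applies to $Z'_f$. Returning to the original couplings is a linear change of variables and preserves irreducibility.

The polynomials $Z_f$ are pairwise distinct. Indeed, $f_i$ can be read from the coefficient of $h_yh_z$ or of $\prod_{v\in C}h_v$ at the $i$th site.

Let $\ell$ be the largest size of an independent set in $E$. By (4), the total degrees of $Z_f$ and $Z'_f$ are $2\ell$ and $2\ell+2$. Define
$$P_f(s)=s^{2\ell}Z_f(h/s),\qquad Q_f(s)=s^{2\ell}Y_f(h/s).$$
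The $P_f$ are distinct monic irreducible polynomials over $\mathbb C(h)$. The polynomial $Q_f$ is monic of the same degree as $P_f$, but it omits the couplings of the neighbours of $u$. Hence $P_f$ does not divide $Q_f$.

By (8), the single-particle energies $\pm\varepsilon_{f,0},\dots,\pm\varepsilon_{f,\ell}$ of sector $f$ are the roots of the irreducible polynomial
$$(s^2-a^2)P_f(s)-b^2Q_f(s). \tag{9}$$

*Step 3: linear independence.* Keep the couplings of $E$ near a generic point, and take $|a|$ large and $|b|$ small. Label the roots so that $\varepsilon_{f,0}$ is near $a$ and the other $\varepsilon_{f,j}$ are near roots of $P_f$. By the implicit function theorem, the latter are holomorphic in $a^{-2}$. Since (9) is even in both $s$ and $a$, the root $\varepsilon_{f,0}$ is odd in $a$. It has the expansion
$$\varepsilon_{f,0}=a+\frac{b^2Q_f(a)}{2aP_f(a)}+O(b^4).$$

Suppose that $\sum_{f,j}c_{f,j}\varepsilon_{f,j}=0$ identically, with constant coefficients. Take the part that is odd in $a$, and then the coefficient of $b^2$. This gives
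$$\sum_fc_{f,0}\,\frac{Q_f(a)}{P_f(a)}=0 .$$
The denominators are distinct and irreducible, and none divides its numerator. Hence $c_{f,0}=0$ for every $f$.

The Galois group of the product of the polynomials (9) maps relations to relations. It is transitive on the roots of each factor. Any nonzero coefficient could therefore be moved to the position $j=0$, so all the coefficients vanish. For generic values of the retained couplings, the numbers $\varepsilon_{f,j}$ are thus linearly independent over $\mathbb Q$.

*Step 4: frequencies of the measurement.* The Pauli string $M$ maps sector $f$ onto sector $\phi f$, where $\phi$ is a fixed sign pattern. On every sector, the coefficient of $h_{v_*}$ in $[H,M]$ is the nonzero operator $2g_{v_*}M$. Thus $[H,M]$ is generically nonzero on every sector.

For each $f$, there is consequently a nonzero frequency that is the difference of an energy in sector $\phi f$ and an energy in sector $f$. By (5), it lies in the rational span of the single-particle energies of these two sectors. There are at least $2^{k-2}$ disjoint sets $\{f,\phi f\}$. By Step 3, choosing one frequency from each gives a rationally independent family. Lemma 2 now gives $r\ge2^{k-2}$. ∎
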